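\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}_{\mu,\theta}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Can Input-Dependent Attention Save Heads?\\
\large The Exact Number of Softmax Heads Needed to Approximate an SSM}
\author{Claude}
\date{Autonomous unpublished manuscript}

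\begin{document}
\maketitle

\begin{abstract}
Attention layers and state space models (SSMs) can be compared by counting the heads that the former need to imitate the latter. Ghodsi showed that a linear SSM whose lag operators span a $k$-dimensional space takes exactly $k$ heads. That theorem concerns exact representation, by attention weights that ignore the input. We remove both restrictions.

First, we prove a \textbf{Freezing Theorem}. If a softmax layer with polynomial scores of bounded degree is within $\varepsilon$ of the SSM on a fixed fraction of the inputs, under any distribution with a density, then constant weights on the same value matrices are within $O(\varepsilon)$ of it. No bound on the parameters or on the head dimension is assumed. Second, we deduce a \textbf{Robust Head-Count Theorem}: arbitrarily accurate approximation takes exactly $k+1$ softmax heads if a strictly positive combination of the lag operators vanishes, and exactly $k$ otherwise. Third, the degree bound cannot be dropped. Without it there is a \textbf{Square-Root Collapse} to about $\sqrt{2k}$ heads for some SSMs, and never to fewer than $\sqrt{k}$. Finally, for Gaussian inputs we determine the head count at every accuracy, essentially within a factor of three, when positions enter the scores additively. Rotary embeddings escape this bound by an arbitrarily large factor.
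\end{abstract}

\section{Introduction: From Static to Input-Dependent Attention}

Transformers \citep{vaswani} mix tokens with weights computed from the tokens. Linear SSMs \citep{s4} mix them with a fixed matrix $\W(\tau)$ for each lag $\tau$. Ghodsi \citep{ghodsi} connected the two through the \emph{interaction rank} $k=\dim\spn\{\W(\tau)\}$ and proved that $k$ heads are necessary and sufficient to represent the SSM exactly. The heads in that theorem have weights that depend on positions alone. The layer is then a linear map, and the lower bound follows by comparing coefficients.

This leaves the question open for ordinary attention. If the weights are continuous in the input and the representation is exact, one can still differentiate at the zero sequence. For approximation that argument fails, because a small error does not control a derivative. Scores may become arbitrarily sharp, and value matrices may diverge while cancelling one another. Such limits are known to lower tensor rank \citep{desilva} and to leave the set of functions realized by a network of fixed size \citep{petersen}. They can also save heads. We exhibit an SSM with $k=64$ that nine softmax heads approximate to any accuracy, once their scores may be polynomials of arbitrary degree.

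In this work we show that no such saving is possible for dot-product scores, or for scores of any fixed degree. The same SSM then needs exactly $65$ heads. Our main results are the \textbf{Freezing Theorem} (Theorem~\ref{thm:freeze}), which replaces input-dependent weights by constants, and the resulting \textbf{Robust Head-Count Theorem} (Theorem~\ref{thm:count}), which contains the count of \citep{ghodsi} as the case of constant weights and zero error. Theorem~\ref{thm:collapse} measures what happens without the degree bound. Theorems~\ref{thm:additive} and~\ref{thm:rotary} give explicit bounds at a fixed accuracy.

\section{Related Work: Head Counts and Degenerate Limits}

\textbf{Attention as a Linear Filter.}
Linear attention has a recurrent form \citep{katharopoulos} and is dual to a class of SSMs \citep{dao}. Cordonnier et al.\ \citep{cordonnier} express a convolution with one head per offset. Li et al.\ \citep{li} give a matching worst-case rank bound for exact representation, by equating coefficients of the input. The closest result to ours is Ghodsi's \citep{ghodsi}, which gives the count for each SSM. The same paper shows that one head with arbitrary input-dependent weights cannot approximate a particular rotation SSM. Chen et al.\ \citep{chen} relate head count to low-rank approximation error for scalar forecasts, with fixed attention weights as an explicit assumption. We know of no earlier result that determines the approximate head count of a general SSM for input-dependent weights.

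\textbf{Other Head and Rank Bounds.}
Head lower bounds are known for nonlinear targets, for instance in \citep{yu,rajaraman}. Duvvuri et al.\ \citep{duvvuri} obtain a square-root saving in heads by changing the architecture, whereas Theorem~\ref{thm:collapse} changes only the scores. Conangla Planes \citep{conangla} shows that saturating the softmax can lower the rank needed in the \emph{scores}. Theorem~\ref{thm:count} shows that it cannot bring the number of heads below $k$.

\textbf{Tools.}
Our compactness step is a Bernstein-type inequality for analytic families in the tradition of \citep{francoise}, proved with ascending chains of ideals as in \citep{novikov}. Theorem~\ref{thm:collapse} uses a max-rank inequality of Bri\"et et al.\ \citep{briet}, classical examples of transitive and non-reflexive operator spaces \citep{azoff}, and nonsingular bilinear maps \citep{shapiro}. These tools are not new. We include proofs of the forms we need.

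\section{The Multi-Head Framework}

An input is a sequence $X=[x_1,\dots,x_n]\in\R^{d\times n}$, and an output lies in $\R^{p\times n}$. Matrices carry the Frobenius inner product and norm.

\subsection{The Target: Structured Dynamics}

The target $F$ is the linear SSM
\[
y_i=\sum_{j\le i}\W(i-j)\,x_j,\qquad \W(\tau)=C\bar A^{\tau}\bar B\in\R^{p\times d}.
\]
Lags range over $0\le\tau<n$. Every list of $n$ matrices arises in this way, from a state that stores the last $n$ tokens. Put $S=\spn\{\W(\tau)\}$ and $k=\dim S$, and assume $k\ge1$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the $n\times pd$ matrix whose rows are the vectorized $\W(\tau)$. By the Eckart--Young theorem,
\begin{equation}\label{eq:EY}
T(m):=\sum_{l>m}\sigma_l^2=\min_{\dim\mathcal U\le m}\ \sum_\tau\dist(\W(\tau),\mathcal U)^2,
\end{equation}
where $\mathcal U$ ranges over subspaces of $\R^{p\times d}$. Thus $T(m)>0$ exactly when $m<k$.

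\begin{definition}[Balanced SSM]
The SSM is \emph{balanced} if
\[
\beta:=\min_{Y\in S,\ \|Y\|=1}\ \max_\tau\ \bigl(-\langle Y,\W(\tau)\rangle\bigr)>0 .
\]
By Stiemke's theorem of the alternative, this holds exactly when $\sum_\tau\lambda_\tau\W(\tau)=0$ for some numbers $\lambda_\tau>0$.
\end{definition}

\subsection{The Model: Input-Dependent Heads}

An \emph{$H$-head layer} $f$ has value matrices $V^{(h)}\in\R^{p\times d}$, real weight functions $\alpha^{(h)}_{ij}$, and outputs
\begin{equation}\label{eq:layer}
\hat y_i=\sum_{h=1}^H\sum_{j\le i}\alpha^{(h)}_{ij}(X)\,V^{(h)}x_j .
\end{equation}
As in \citep{ghodsi}, the output projection is absorbed into $V^{(h)}$. A \emph{softmax head} with scores $s_{ij}(X)$ has weights
\begin{equation}\label{eq:softmax}
\alpha_{ij}=\frac{e^{s_{ij}}}{1+\sum_{l\le i}e^{s_{il}}}.
\end{equation}
The term $1$ is an attention sink with value zero \citep{xiao}. Without it, constant sequences are mapped to constant sequences, so no number of heads uniformly approximates an SSM with a nonzero $\W(\tau)$, $\tau\ge1$. Our lower bounds hold with or without the sink.

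\begin{definition}[Bounded Complexity]
A layer has \emph{complexity at most $D$} if each weight has the form
\begin{equation}\label{eq:complexity}
\alpha^{(h)}_{ij}(X)=\frac{\sum_{m=1}^{D}P_m(X)\,e^{q_m(X)}}{\sum_{m=1}^{D}c_m\,e^{q_m(X)}},
\end{equation}
where $P_m,q_m$ are real polynomials of degree at most $D$, and the constants $c_m\ge0$ are not all zero. These data may depend on $(h,i,j)$, and their coefficients may be arbitrarily large. The layer is \emph{positive} if every $P_m$ is a nonnegative constant.
\end{definition}

\begin{itemize}
\item \textbf{Static attention}, the class in the head-count theorem of \citep{ghodsi}, has complexity $1$.
\item \textbf{Unnormalized linear attention} with polynomial features of bounded degree has bounded complexity, whatever the number of features.
\item \textbf{Softmax attention} with polynomial scores of degree at most $g$ is positive, with complexity at most $\max\{n+1,g\}$. The case $g=2$ covers dot products of every head dimension, with additive or rotary positional terms.
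\item \textbf{Sigmoid attention} with such scores is also positive and of bounded complexity.
\end{itemize}

One limit recurs in our constructions. Give a softmax head the scores $s_{ij}-L$ and the value matrix $e^LV$. As $L\to\infty$, its output satisfies
\begin{equation}\label{eq:sink}
\sum_{j\le i}\frac{e^{s_{ij}}\,Vx_j}{1+e^{-L}\sum_{l\le i}e^{s_{il}}}\ \longrightarrow\ \sum_{j\le i}e^{s_{ij}}\,Vx_j .
\end{equation}
For continuous scores the convergence is uniform on bounded sets. For affine scores it also holds in Gaussian mean square, by dominated convergence.

\begin{table}[ht]
\centering\small
\caption{Heads needed for an SSM of interaction rank $k$. Here $k_\delta=\min\{m:T(m)\le\delta\}$.}
\vspace{0.08in}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Weights} & \textbf{Error} & \textbf{Heads} & \textbf{Source}\\
\midrule
Static, signed & zero & $k$ & \citep{ghodsi}\\
Bounded complexity, signed & $\to0$ & $k$ & Thm.~\ref{thm:count}\\
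Softmax, any fixed degree & $\to0$ & $k+1$ if balanced, else $k$ & Thm.~\ref{thm:count}\\
Softmax, unbounded degree & $\to0$ (uniform) & $\sqrt k$ to $\min\{k+1,p+d\}$ & Thm.~\ref{thm:collapse}\\
Softmax, additive positions & $\MSE\le\delta$ & $(k_\delta-1)/3$ to $k_\delta+1$ & Thm.~\ref{thm:additive}\\
Softmax, rotary positions & $\MSE\le\delta$ & at most $4p\lceil T(0)^2/\delta^2\rceil$ & Thm.~\ref{thm:rotary}\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis: The Robust Head Count}

\subsection{Freezing the Weights}

We prove the main lower bound for a very weak notion of approximation.

\begin{definition}[Approximation Errors]
Let $\mu$ be a probability measure on $\R^{d\times n}$ with a density, and let $0<\theta<1$. Define
\begin{align*}
\err(f)&=\min\bigl\{\varepsilon\ge0:\ \mu\{X:\|f(X)-F(X)\|\le\varepsilon\}\ge\theta\bigr\},\\
\|f-F\|_\infty&=\sup_{\|X\|\le1}\|f(X)-F(X)\|,\qquad
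\MSE(f)=\max_i\ \E\|\hat y_i-y_i\|^2 ,
\end{align*}
where the expectation is over $X$ with independent standard Gaussian entries.
\end{definition}

A lower bound on the first error gives one on the other two. For $\mu$ uniform on the unit ball, $\err(f)\le\|f-F\|_\infty$. For $\mu$ Gaussian and $\theta=1/2$, Markov's inequality gives $\err(f)^2\le2n\,\MSE(f)$. In general $\mu$ may be supported on a small set far from the origin.

The next lemma replaces differentiation at zero. It says that if an exponential sum is small compared with a positive one on a set of positive measure, then a suitable \emph{subsum} has a small Jacobian at the origin.

\begin{lemma}[Selection of a Subsum]\label{lem:select}
Fix positive integers $N,N',M,D$, a probability measure $\mu$ on $\R^N$ with a density, and $\theta\in(0,1)$. There is a constant $\Gamma$ with the following property. For $m\le M$, let $q_m:\R^N\to\R$ and $G_m:\R^N\to\R^{N'}$ be polynomial maps of degree at most $D$ that vanish at $0$, and let $c_m\ge0$ be not all zero. Suppose that $\varepsilon\ge0$ and
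\begin{equation}\label{eq:small}
\Bigl\|\sum_mG_m(X)e^{q_m(X)}\Bigr\|\le\varepsilon\sum_mc_me^{q_m(X)}
\end{equation}
on a set of $\mu$-measure at least $\theta$. Then some $I\subseteq\{1,\dots,M\}$ satisfies
\[
c(I):=\sum_{m\in I}c_m>0
\qquad\text{and}\qquad
\Bigl\|\sum_{m\in I}\nabla G_m(0)\Bigr\|\le\Gamma\,\varepsilon\,c(I).
\]
\end{lemma}

\begin{proof}
Suppose not. For each positive integer $t$, choose data $(q_m,G_m,c_m,\varepsilon)$ that satisfy the hypothesis and violate the conclusion with $\Gamma=t$. Let $E_t$ be the set on which \eqref{eq:small} holds. We suppress $t$ elsewhere and pass to subsequences finitely many times. The norm of a polynomial is the Euclidean norm of its coefficients.

\step{Step 1: Cluster the exponents.}
We may assume that for each pair $m,m'$, the norm $\|q_m-q_{m'}\|$ either stays bounded or tends to infinity. Boundedness is an equivalence relation on the indices. Call its classes $I_1,I_2,\dots$, fix one index in each class $I_\ell$, and let $Q_\ell$ be its exponent. Then
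\[
\sum_mG_me^{q_m}=\sum_\ell e^{Q_\ell}g_\ell,\qquad g_\ell:=\sum_{m\in I_\ell}G_me^{q_m-Q_\ell}.
\]
The exponents in $g_\ell$ are bounded independently of $t$.

\step{Step 2: Normalize each cluster.}
Let $\gamma_\ell=\gamma(g_\ell)$ be the norm of the derivatives of $g_\ell$ at $0$ up to the fixed order given by Lemma~\ref{lem:jet}. That order is at least one, and all $G_m$ and $q_m$ vanish at $0$. Hence
\begin{equation}\label{eq:grad}
\Bigl\|\sum_{m\in I_\ell}\nabla G_m(0)\Bigr\|=\|\nabla g_\ell(0)\|\le\gamma_\ell .
\end{equation}
We may assume that each class has either $\gamma_\ell=0$ for all $t$, in which case $g_\ell\equiv0$ by Lemma~\ref{lem:jet}, or $\gamma_\ell>0$ for all $t$. Call the latter classes \emph{active}.

For an active class, Lemma~\ref{lem:jet} bounds $g_\ell/\gamma_\ell$ on every ball of $\mathbb C^N$, uniformly in $t$. By Montel's theorem we may assume that $g_\ell/\gamma_\ell$ converges locally uniformly, with all derivatives, to an entire map $\tilde g_\ell$. Since $\gamma(\tilde g_\ell)=1$, the map $\tilde g_\ell$ is not identically zero on $\R^N$.

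\step{Step 3: Choose one good input.}
For distinct active classes $\ell,\ell'$, consider the polynomial
\[
r_{\ell\ell'}=Q_\ell-Q_{\ell'}+\log(\gamma_\ell/\gamma_{\ell'}).
\]
Because $Q_\ell-Q_{\ell'}$ has no constant term, $\|r_{\ell\ell'}\|\ge\|Q_\ell-Q_{\ell'}\|\to\infty$. We may assume that $r_{\ell\ell'}/\|r_{\ell\ell'}\|$ converges to a nonzero polynomial $\tilde r_{\ell\ell'}$.

The real zero sets of the $\tilde g_\ell$ and the $\tilde r_{\ell\ell'}$ are Lebesgue-null, hence $\mu$-null. Along the current subsequence, $\mu(\limsup E_t)\ge\theta>0$. So some point $X^*$ outside all these zero sets belongs to infinitely many $E_t$. Keep only those $t$.

\step{Step 4: Distinct clusters do not cancel at $X^*$.}
Put $w_\ell=\gamma_\ell e^{Q_\ell(X^*)}$. For active $\ell$, and active $\ell'\ne\ell$,
\[
\frac{\|e^{Q_\ell(X^*)}g_\ell(X^*)\|}{w_\ell}\to\|\tilde g_\ell(X^*)\|\in(0,\infty),
\qquad
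\Bigl|\log\frac{w_\ell}{w_{\ell'}}\Bigr|=|r_{\ell\ell'}(X^*)|\to\infty .
\]
The term with the largest $w_\ell$ therefore dominates the sum of the others. So there is $a>0$ such that, for all large $t$,
\begin{equation}\label{eq:lower}
\Bigl\|\sum_mG_m(X^*)e^{q_m(X^*)}\Bigr\|\ge a\max_\ell w_\ell .
\end{equation}
This is also true, trivially, if no class is active.

\step{Step 5: Select the cluster that dominates the right side.}
Exponents within a class have bounded differences. Hence there is $b$, independent of $t$, with
\[
\sum_mc_me^{q_m(X^*)}\le b\max_\ell c(I_\ell)e^{Q_\ell(X^*)} .
\]
Let $\ell$ attain this maximum, so that $c(I_\ell)>0$. Combining \eqref{eq:small} at $X^*$ with \eqref{eq:lower} gives
\[
a\,\gamma_\ell\,e^{Q_\ell(X^*)}\le\varepsilon\,b\,c(I_\ell)\,e^{Q_\ell(X^*)} .
\]
By \eqref{eq:grad}, the set $I_\ell$ satisfies the conclusion with $\Gamma=b/a$. For large $t$ this contradicts the choice of the data.
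\end{proof}

\begin{theorem}[Freezing Theorem]\label{thm:freeze}
Fix $H,D,n,d,p,\mu,\theta$. There is a constant $\Gamma$ such that, for every SSM $F$ and every $H$-head layer $f$ of complexity at most $D$, there are constants $a^{(h)}_{ij}$ with
\begin{equation}\label{eq:freeze}
\sum_{1\le j\le i\le n}\Bigl\|\sum_{h=1}^Ha^{(h)}_{ij}V^{(h)}-\W(i-j)\Bigr\|^2\le\Gamma^2\,\err(f)^2 .
\end{equation}
Here $V^{(h)}$ are the value matrices of $f$ itself. If $f$ is positive, the constants can be taken nonnegative.
\end{theorem}

\begin{proof}
\step{Step 1: Clear denominators.}
Let $Z$ be the product of the denominators in \eqref{eq:complexity} over all $(h,i,j)$. Expanding the products gives
\[
Z=\sum_{m=1}^Mc_me^{q_m},\qquad
Z\,\alpha^{(h)}_{ij}=\sum_{m=1}^MP^{(h)}_{ij,m}\,e^{q_m},\qquad M=D^{Hn(n+1)/2},
\]
with one common list of exponents. Each new exponent is a sum of old ones. Each $P^{(h)}_{ij,m}$ is an old numerator polynomial times a nonnegative constant. So all degrees are at most $D$, and the $c_m\ge0$ are not all zero. Absorbing $e^{q_m(0)}$ into the coefficients, we may assume $q_m(0)=0$.

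\step{Step 2: Apply the lemma.}
Let $G_m(X)\in\R^{p\times n}$ have $i$th column
\[
\sum_{j\le i}\Bigl(\sum_hP^{(h)}_{ij,m}(X)V^{(h)}-c_m\W(i-j)\Bigr)x_j .
\]
It has degree at most $D+1$ and vanishes at $0$, and $\sum_mG_me^{q_m}=Z\,(f-F)$. Thus \eqref{eq:small} holds with $\varepsilon=\err(f)$ on a set of measure at least $\theta$. Take $\Gamma$ and $I$ from Lemma~\ref{lem:select}, and set
\[
a^{(h)}_{ij}=\frac1{c(I)}\sum_{m\in I}P^{(h)}_{ij,m}(0).
\]
For $j\le i$, the $(i,j)$ block of $c(I)^{-1}\sum_{m\in I}\nabla G_m(0)$ is $\sum_ha^{(h)}_{ij}V^{(h)}-\W(i-j)$. This proves \eqref{eq:freeze}. For a positive layer, every $P^{(h)}_{ij,m}$ is a nonnegative constant.
\end{proof}

\subsection{The Exact Number of Heads}

Freezing reduces the problem to linear algebra. Signed weights must capture the lag operators in the span of the value matrices, and softmax weights must capture them in the cone.

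\begin{theorem}[Robust Head-Count Theorem]\label{thm:count}
\leavevmode\par
\noindent\textbf{(Necessity).} Let $f$ be an $H$-head layer of complexity at most $D$, and let $\Gamma$ be as in Theorem~\ref{thm:freeze}. Then
\[
\err(f)\ge\sqrt{T(H)}\,/\,\Gamma,
\]
which is positive whenever $H<k$. If $f$ is positive, $H=k$, and $F$ is balanced, then $\err(f)\ge\beta/\Gamma>0$.

\smallskip
\noindent\textbf{(Sufficiency).} The SSM is represented exactly by $k$ static signed heads, and also by $k+1$ softmax heads with input-independent scores. Softmax heads whose scores depend only on the lag approximate it arbitrarily well with $k+1$ heads, and with $k$ heads if it is not balanced.

\smallskip
\noindent Consequently, for every fixed degree of the scores and for each of the three errors, the least number of softmax heads that approximates $F$ arbitrarily well is
\[
k+1\ \text{ if $F$ is balanced},\qquad k\ \text{ otherwise}.
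\]
For signed weights of any fixed complexity it is $k$.
\end{theorem}

\begin{proof}
\step{Part I (Necessity).}
Use the row $i=n$ of \eqref{eq:freeze}, and write $K(\tau)=\sum_ha^{(h)}_{n,n-\tau}V^{(h)}$. These matrices lie in a space of dimension at most $H$. By \eqref{eq:EY},
\[
T(H)\le\sum_\tau\|K(\tau)-\W(\tau)\|^2\le\Gamma^2\,\err(f)^2 .
\]
Now let $f$ be positive, $H=k$, and $F$ balanced. Since $\dim S=k$, some unit $Y\in S$ is orthogonal to $V^{(1)},\dots,V^{(k-1)}$. Choose its sign so that $\langle Y,V^{(k)}\rangle\ge0$. Then $\langle Y,K(\tau)\rangle\ge0$ for all $\tau$, whereas $\langle Y,\W(\tau)\rangle\le-\beta$ for some $\tau$. For that lag, $\beta\le\|K(\tau)-\W(\tau)\|\le\Gamma\,\err(f)$.

\step{Part II (Sufficiency of $k+1$ softmax heads).}
Take a basis $V^{(1)},\dots,V^{(k)}$ of $S$ and write $\W(\tau)=\sum_{h\le k}a_{\tau h}V^{(h)}$. The weights $a_{i-j,h}$ give the signed construction of \citep{ghodsi}.

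Add $V^{(k+1)}=-\sum_{h\le k}V^{(h)}$ with $a_{\tau,k+1}=0$. Adding one large constant to all $k+1$ coefficients makes them positive without changing the sum. After scaling up the value matrices we may also assume $\sum_\tau a_{\tau h}<1$ for each $h$. The scores
\[
s^{(h)}_{ij}=\log a_{i-j,h}-\log\Bigl(1-\sum_{\tau<i}a_{\tau h}\Bigr)
\]
then give $\alpha^{(h)}_{ij}=a_{i-j,h}$ in \eqref{eq:softmax}. For scores that depend only on the lag, apply \eqref{eq:sink} to $s^{(h)}_{ij}=\log a_{i-j,h}$.

\step{Part III (Sufficiency of $k$ softmax heads).}
If $F$ is not balanced, some unit $Y\in S$ has $\langle Y,\W(\tau)\rangle\ge0$ for all $\tau$. For $\eta>0$ put $\W_\eta(\tau)=\W(\tau)+\eta Y$, so that $\langle Y,\W_\eta(\tau)\rangle>0$. Choose a basis $Y_1,\dots,Y_k$ of $S$ whose elements are so close to $Y$ that all $a_{\tau h}:=\langle Y_h,\W_\eta(\tau)\rangle$ are positive. Let $V^{(1)},\dots,V^{(k)}$ be the dual basis of $S$. Then $\W_\eta(\tau)=\sum_ha_{\tau h}V^{(h)}$.

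Apply \eqref{eq:sink} to $s^{(h)}_{ij}=\log a_{i-j,h}$ and let $\eta\to0$. All the approximating layers are linear maps, so they converge in each of the three errors.
\end{proof}

\begin{remark}[Narrow Heads]
Freezing keeps the value matrices, so any constraint on them carries over. For example, suppose they have rank at most one and the weights are signed, of fixed complexity. The row $i=n$ of \eqref{eq:freeze} and the static construction show that the head count is then the real border rank of the $n\times p\times d$ tensor $(\W(\tau))_\tau$.
\end{remark}

\subsection{Beyond Bounded Degree: The Square-Root Collapse}

We now let the degree grow as the error shrinks. Let $H_\infty$ be the least $H$ for which $\inf\|f-F\|_\infty=0$, the infimum being over layers with $H$ softmax heads and polynomial scores of arbitrary degree.

A bilinear map is \emph{nonsingular} if it vanishes only when one of its arguments does. Let $\nu(p,d)$ be the least $m$ that admits a nonsingular bilinear map $\R^p\times\R^d\to\R^m$. Clearly $\nu(p,d)\ge\max\{p,d\}$, and multiplication of polynomials gives $\nu(p,d)\le p+d-1$.

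\begin{theorem}[Square-Root Collapse]\label{thm:collapse}
\leavevmode
\begin{enumerate}
\item Every SSM satisfies $\sqrt k\le H_\infty\le\min\{k,\nu(p,d)\}+1$. The lower bound holds even for arbitrary real weight functions in \eqref{eq:layer}.
\item For all $n\ge k\ge1$, some SSM of interaction rank $k$ has $H_\infty\le\lceil\sqrt{2k}\,\rceil+1$.
\item Every balanced SSM with $k=pd$ has $H_\infty=\nu(p,d)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: Pointwise spanning suffices.}
We claim that $H_\infty\le m+1$ if there are matrices with
\begin{equation}\label{eq:local}
\W(\tau)x\in\spn\{V^{(1)}x,\dots,V^{(m)}x\}\qquad\text{for all $\tau$ and $x$}.
\end{equation}
Fix $\varepsilon>0$. Coefficients that are exact at one point $x$ have error less than $\varepsilon$ near it. A partition of unity on the closed unit ball of $\R^d$ therefore gives continuous functions $a_{\tau h}$ with $\|\sum_ha_{\tau h}(x)V^{(h)}x-\W(\tau)x\|<\varepsilon$ on that ball.

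Add $V^{(m+1)}=-\sum_{h\le m}V^{(h)}$ and shift all coefficients by one constant, so that they become positive. By the Weierstrass theorem we may replace each $a_{\tau h}$ by $e^{s_{\tau h}}$, with $s_{\tau h}$ a polynomial, and keep the error below $2\varepsilon$. Apply \eqref{eq:sink} to the scores $s_{i-j,h}(x_j)$. The limit has uniform error at most $2\varepsilon n^{3/2}$, which proves the claim.

\step{Step 2: Upper bounds.}
A basis of $S$ satisfies \eqref{eq:local} with $m=k$. If $(y,x)\mapsto(y^\top V^{(h)}x)_{h\le m}$ is nonsingular, then the vectors $V^{(h)}x$ span $\R^p$ for every $x\ne0$. So \eqref{eq:local} also holds with $m=\nu(p,d)$.

For (2), take $p=d=\lceil\sqrt{2k}\,\rceil$. Since $d(d+1)/2\ge k$, we can choose upper triangular matrices $\W(\tau)$ that span a space of dimension $k$. Let $U$ be the shift with $Ue_1=0$ and $Ue_l=e_{l-1}$ for $l>1$. If the last nonzero coordinate of $x$ is the $l$th, then $x,Ux,\dots,U^{l-1}x$ form a basis of $\spn\{e_1,\dots,e_l\}$, which contains $\W(\tau)x$. Hence $I,U,\dots,U^{d-1}$ satisfy \eqref{eq:local}.

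\step{Step 3: Few heads force small orbits.}
Suppose that $H$-head layers $f_t$ have uniform errors $\varepsilon_t\to0$, and let $\mathcal V_t$ be the span of their value matrices. On the input $[x,0,\dots,0]$ with $\|x\|=1$, every output of $f_t$ lies in $\mathcal V_tx$. Thus $\dist(\W(\tau)x,\mathcal V_tx)\le\varepsilon_t$. The matrix with columns $\W(\tau)x$ is a limit of matrices of rank at most $H$, so $\dim Sx\le H$.

Next fix a unit $y\in\R^p$. Every unit $x\perp\mathcal V_t^\top y$ has $y\perp\mathcal V_tx$, and hence $|y^\top\W(\tau)x|\le\varepsilon_t$. This means $\dist(\W(\tau)^\top y,\mathcal V_t^\top y)\le\varepsilon_t$. As before, $\dim S^\top y\le H$.

\step{Step 4: Small orbits force $k\le H^2$.}
This is the inequality of \citep[Theorem~2.1]{briet}; here is a proof. Choose $x$ to maximize $m=\dim Sx$, and $Y_1,\dots,Y_m\in S$ such that the vectors $z_l=Y_lx$ form a basis of $Sx$.

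Suppose $Y\in S$ has $Y^\top z_l=0$ for all $l$. Its range is orthogonal to $Sx$, so $Yx=0$. For any $x'$ and $\eta\ne0$, the $m+1$ vectors $Y_l(x+\eta x')$ and $Yx'=\eta^{-1}Y(x+\eta x')$ lie in $S(x+\eta x')$, so they are dependent. Letting $\eta\to0$ gives $Yx'\in Sx$, and therefore $Yx'=0$. Thus $Y\mapsto(Y^\top z_l)_{l\le m}$ is injective on $S$, and $k\le\sum_l\dim S^\top z_l\le H^2$.

\step{Step 5: The lower bound in (3).}
Let $H\le\nu(p,d)$. The map $(y,x)\mapsto(y^\top V^{(h)}x)_{h<H}$ is singular, so it vanishes at some pair of unit vectors. Choose the sign of $y$ so that $y^\top V^{(H)}x\ge0$. On the input $[x,0,\dots,0]$, every softmax output has $y^\top\hat y_i\ge0$. But $yx^\top$ is a unit element of $S=\R^{p\times d}$, so $y^\top\W(\tau)x\le-\beta$ for some $\tau$. Hence $\|f-F\|_\infty\ge\beta$.
\end{proof}

\section{Approximation Properties: Additive versus Rotary Positions}

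The constant $\Gamma$ comes from compactness and is not explicit. For Gaussian inputs we can give explicit bounds at every accuracy, and these depend on how positions enter the scores.

Call a softmax head \emph{additive} if
\[
s_{ij}=u_i(x_i)^\top x_j+b_{ij}(x_i)
\]
for some measurable functions $u_i$ and $b_{ij}$. This includes all scores of the form
\[
\langle W_Qx_i+\phi_i,\,W_Kx_j+\psi_j\rangle+b_{ij},
\]
and so covers absolute encodings in queries and keys, learned relative biases, and ALiBi \citep{press}. Let $\rho=\min_{0\ne Y\in S}\|Y\|^2/\|Y\|_{\mathrm{op}}^2$ be the least stable rank in $S$.

\begin{theorem}[Spectral Bounds for Additive Heads]\label{thm:additive}
Over all layers with $H\ge1$ additive softmax heads,
\[
\max\Bigl\{T(3H+1),\ \Bigl(1-\frac H\rho\Bigr)T(H+1)\Bigr\}\ \le\ \inf_f\MSE(f)\ \le\ T(H-1).
\]
The number of such heads needed for $\MSE\le\delta$ lies between $(k_\delta-1)/3$ and $k_\delta+1$, where $k_\delta=\min\{m:T(m)\le\delta\}$.
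\end{theorem}

\begin{proof}
\step{Step 1: Upper bound.}
Project the $\W(\tau)$ onto an optimal subspace in \eqref{eq:EY} with $m=H-1$. Part~II of the proof of Theorem~\ref{thm:count} represents the projected SSM exactly with at most $H$ heads. This layer has $\MSE=T(H-1)$.

\step{Step 2: The linear part of one head.}
From now on, all expectations are conditional on $x_n$. For one head, choose a unit vector $v$ with $u_n(x_n)\in\R v$. For $l<n$ write $x_l=t_lv+z_l$ with $z_l\perp v$. The weights $\alpha_{nl}$ are bounded functions of $t_1,\dots,t_{n-1}$. The $z_l$ are independent of these variables and of one another, with mean zero and covariance $I-vv^\top$. So for $j<n$,
\begin{equation}\label{eq:moment}
\E\Bigl[\sum_{l\le n}\alpha_{nl}\,x_lx_j^\top\Bigr]
=\E[\alpha_{nj}]\,(I-vv^\top)+\E\Bigl[t_j\sum_{l<n}\alpha_{nl}t_l\Bigr]vv^\top+\E[t_j\alpha_{nn}]\,x_nv^\top .
\end{equation}

\step{Step 3: The first lower bound.}
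Put $K_j=\E[\hat y_nx_j^\top]$. The coordinates of $x_1,\dots,x_{n-1}$ are orthonormal random variables, and $\E[y_nx_j^\top]=\W(n-j)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E\|\hat y_n-y_n\|^2\ge\sum_{j<n}\|K_j-\W(n-j)\|^2 .
\end{equation}
Let $v_h$ be the vector $v$ of head $h$. By \eqref{eq:moment}, every $K_j$ lies in the span of the $3H$ matrices $V^{(h)}$, $V^{(h)}v_hv_h^\top$ and $V^{(h)}x_nv_h^\top$. Adjoin $\W(0)$ to this span. By \eqref{eq:EY}, the right side of \eqref{eq:bessel} is at least $T(3H+1)$.

\step{Step 4: The second lower bound.}
Let $\Pi$ be the orthogonal projector onto $\{v_1,\dots,v_H\}^\perp$. Multiplying each matrix on the right side of \eqref{eq:bessel} by $\Pi$ does not increase its norm, and $K_j\Pi\in\spn\{V^{(h)}\Pi\}$. Adjoining $\W(0)\Pi$ gives the lower bound $T_\Pi(H+1)$, where $T_\Pi$ is the tail \eqref{eq:EY} of the family $\W(\tau)\Pi$. For $Y\in S$,
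\[
\|Y\Pi\|^2\ge\|Y\|^2-H\|Y\|_{\mathrm{op}}^2\ge(1-H/\rho)\|Y\|^2 .
\]
So the Gram matrix of the $\W(\tau)\Pi$ dominates $1-H/\rho$ times that of the $\W(\tau)$. Comparing eigenvalues gives $T_\Pi(H+1)\ge(1-H/\rho)T(H+1)$.

Both bounds hold for every $x_n$, so we may average over $x_n$. The claim about $k_\delta$ follows from Steps 1 and 3.
\end{proof}

A \emph{rotary} head \citep{su}, with biases in its query and key maps, has scores
\[
s_{ij}=\bigl\langle R^i(W_Qx_i+b_Q),\,R^j(W_Kx_j+b_K)\bigr\rangle .
\]
Here $R\in\R^{r\times r}$ is block diagonal, made of plane rotations with distinct angles in $(0,\pi)$. Such a head can read a different direction of the key token at each lag, which Step~2 above excludes.

\begin{theorem}[Rotary Heads at Fixed Accuracy]\label{thm:rotary}
Let $r\ge n$ and $m\ge1$. For every SSM, whatever its interaction rank, layers with $4mp$ rotary softmax heads achieve
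\[
\inf_f\MSE(f)\le\kappa_m\,T(0),\qquad \kappa_m=\prod_{l=1}^m\frac{2l}{2l+1}\le\frac1{\sqrt{m+1}} .
\]
\end{theorem}

\begin{proof}
\step{Step 1: Available scores.}
Take $W_Q=0$, and take $b_Q$ nonzero in every block. Since $R$ has $r$ distinct complex eigenvalues, the vectors $R^\tau b_Q$, $0\le\tau<n$, are linearly independent. The score is $\langle R^{i-j}b_Q,W_Kx_j+b_K\rangle$. Choosing $W_K$ and $b_K$ therefore realizes every score of the form
\begin{equation}\label{eq:ropescore}
s_{ij}=u(i-j)^\top x_j+b(i-j).
\end{equation}

\step{Step 2: A polynomial approximation.}
Let $\mathrm{He}_{2m+1}$ be the monic Hermite polynomial for a standard Gaussian variable $t$, and set
\[
\pi(t)=\frac{\mathrm{He}_{2m+1}(t)}{t\,\mathrm{He}'_{2m+1}(0)} .
\]
It is even, has degree $2m$, and satisfies $\pi(0)=1$. Moreover
\[
\E[t^2\pi^2]=\frac{(2m+1)!}{((2m+1)!!)^2}=\kappa_m .
\]
Gaussian integration by parts gives $\E[t^2\pi^2]=\E[\pi^2]+2\E[t\pi\pi']$. The last term vanishes, because $t\pi$ is orthogonal to polynomials of lower degree. Hence $\E[\pi^2]=\kappa_m$ too.

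Put $t_j=e_1^\top x_j$, so that $\E[\pi(t_j)^2x_jx_j^\top]=\kappa_mI$, and define
\[
\tilde y_i=\sum_{j\le i}\bigl(1-\pi(t_j)\bigr)\W(i-j)x_j .
\]
The vectors $\pi(t_j)x_j$ are independent and centered. Therefore
\[
\E\|\tilde y_i-y_i\|^2=\kappa_m\sum_{\tau<i}\|\W(\tau)\|^2\le\kappa_mT(0).
\]

\step{Step 3: Realization.}
Write $1-\pi(t)=t\,\varphi(t)$ with $\deg\varphi=2m-1$. Then
\[
\tilde y_i=\sum_{a=1}^p\sum_{j\le i}\varphi(t_j)\,\bigl(e_a^\top\W(i-j)x_j\bigr)\,e_ae_1^\top x_j .
\]
Let $\Lambda_\eta(z)=(e^{\eta z}-1)/\eta$, and replace the scalar factor by
\[
\varphi\bigl(\Lambda_\eta(t_j)\bigr)\,\Lambda_\eta\bigl(e_a^\top\W(i-j)x_j\bigr).
\]
Since $|\Lambda_\eta(z)|\le|z|e^{|z|}$ for $0<\eta\le1$, the result converges to $\tilde y_i$ in mean square as $\eta\to0$. For fixed $\eta$ and $a$, the new factor is a linear combination of $4m$ exponentials of scores \eqref{eq:ropescore}, with coefficients independent of $i$ and $j$. Absorb each coefficient into the value matrix $e_ae_1^\top$ and apply \eqref{eq:sink}. This uses $4mp$ heads.

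Finally, $\kappa_m^2\le\prod_{l\le m}\frac{2l}{2l+1}\cdot\frac{2l+1}{2l+2}=\frac1{m+1}$.
\end{proof}

\begin{remark}[Fixed vs.\ Vanishing Error]
Rotary scores have degree at most two, and for $r\ge n$ they include all scores that depend only on the lag, by \eqref{eq:ropescore}. Their head count for vanishing error is therefore exactly that of Theorem~\ref{thm:count}. The same holds for dot products with a learned relative bias.
\end{remark}

\section{Worked Examples}

\subsection{Example I: The Extra Head}
\textbf{Setup:} Take the rotation SSM of \citep{ghodsi}, with $\W(\tau)=J^\tau$ for the quarter turn $J$ of the plane. For $n\ge2$ it has $k=2$.

\textbf{Result:} The lag operators are $I,J,-I,-J,\dots$, so the SSM is balanced exactly when $n\ge4$. Softmax attention of fixed degree needs two heads for $n=2,3$ and three heads for all $n\ge4$.

\subsection{Example II: Sixty-Five Heads or Nine}
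\textbf{Setup:} Let $p=d=8$ and $n=65$. Let the lag operators be the $64$ matrix units, followed by minus their sum. This SSM is balanced and has $k=64$.

\textbf{Result:} For every fixed degree, the softmax head count is $65$. Multiplication of octonions gives $\nu(8,8)=8$, so $H_\infty=9$.

\subsection{Example III: Additive versus Rotary}
\textbf{Setup:} Let $p=1$, $d=n$ and $\W(\tau)=e_{\tau+1}^\top$. Then $k=n$ and $T(m)=\max\{n-m,0\}$.

\textbf{Result:} Fix $0<\eta<1$. To reach $\MSE\le\eta n$, additive attention needs at least $((1-\eta)n-1)/3$ heads of any dimension. Rotary attention with $r\ge n$ needs at most $4\lceil\eta^{-2}\rceil$ heads, for every $n$. For vanishing error, it needs exactly $n$.

\section{Discussion: Scope of the Count}

The results concern a single layer whose values are linear in the tokens, as in \citep{ghodsi}. Positions enter only through the weights. Three further limitations should be kept in mind.
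\begin{itemize}
\item \textbf{The density hypothesis is needed.} For a unit vector $x\in\R^2$ and any $2\times2$ matrix $W$, we have $Wx=\langle x,Wx\rangle x+\langle Jx,Wx\rangle Jx$. On normalized tokens, two signed heads with quadratic weights thus represent SSMs with $k=4$.
\item \textbf{The constant is not effective.} Theorem~\ref{thm:count} identifies the exact threshold and gives an error floor below it, but no numerical value for $\Gamma$. Theorem~\ref{thm:additive} supplies explicit floors for additive heads and Gaussian inputs.
\item \textbf{Depth is not covered.} Stacked softmax layers produce nested exponentials, to which Lemma~\ref{lem:select} does not apply.
\end{itemize}

\section{Conclusion}

Interaction rank governs the head count of input-dependent attention, even when only approximation on part of the input distribution is required. Signed weights of bounded complexity need $k$ heads. Softmax weights of fixed degree need one more exactly for balanced SSMs. Fewer heads can suffice if the score degree grows, where the saving in uniform error is at most quadratic, or if a fixed error is tolerated, where the saving depends on the positional encoding.

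\appendix
\section{Finitely Many Derivatives Control a Cluster}

The following inequality is of a known type \citep{francoise,novikov}. Its constant stays bounded when exponents collide and the terms nearly cancel, which is what Lemma~\ref{lem:select} requires.

\begin{lemma}\label{lem:jet}
Fix $N,N',M,D$. There is an integer $\omega\ge1$ such that for all $B,B'>0$ there is a constant $K$ with the following property. Let $g=\sum_{m\le M}G_me^{q_m}$, where $G_m:\R^N\to\R^{N'}$ and $q_m:\R^N\to\R$ are polynomial maps of degree at most $D$ with $\|q_m\|\le B$. Let $\gamma(g)$ be the Euclidean norm of the list of all derivatives $\partial_{a_1}\cdots\partial_{a_l}g(0)$ with $0\le l\le\omega$. Then
\[
\|g(X)\|\le K\,\gamma(g)\qquad\text{for all }X\in\mathbb C^N\text{ with }\|X\|\le B' .
\]
\end{lemma}

\begin{proof}
\step{Step 1: A chain of ideals.}
Regard the coefficients of all $G_m$ and $q_m$ as a list $\xi$ of indeterminates. On the ring $\mathcal R=\R[X,z_1,\dots,z_M,\xi]$, define the derivations
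\[
\delta_a=\frac{\partial}{\partial X_a}+\sum_m\frac{\partial q_m}{\partial X_a}\,z_m\frac{\partial}{\partial z_m},\qquad a=1,\dots,N,
\]
and put $\Phi=\sum_mG_mz_m\in\mathcal R^{N'}$. The substitution $z_m=e^{q_m(X)}$ turns $\Phi$ into $g$ and $\delta_a$ into $\partial_a$.

Let $\mathcal I_s$ be the ideal generated by the components of all $\delta_{a_1}\cdots\delta_{a_l}\Phi$ with $0\le l\le s$. By Hilbert's basis theorem, $\mathcal I_{\omega+1}=\mathcal I_\omega$ for some $\omega\ge1$. List these generators of $\mathcal I_\omega$ in a column $\mathbf J$. Then $\delta_a\mathbf J=A_a\mathbf J$ for fixed matrices $A_a$ over $\mathcal R$.

\step{Step 2: A linear differential equation.}
Both sides of the claimed inequality scale linearly with $g$. So we may assume that the coefficients of the $G_m$ have absolute value at most $1$, and then $\xi$ lies in a bounded set depending only on $B$ and the fixed parameters.

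After substitution, $\mathbf J$ becomes the list $\mathbf j(X)$ of derivatives of $g$ up to order $\omega$. For $0\le s\le1$,
\[
\frac{d}{ds}\,\mathbf j(sX)=\sum_aX_a\,A_a\bigl(sX,e^{q_1(sX)},\dots,e^{q_M(sX)},\xi\bigr)\,\mathbf j(sX).
\]
For $\|X\|\le B'$, the coefficient matrix has norm at most some $K_0$ that is independent of $g$. Gr\"onwall's inequality gives $\|g(X)\|\le\|\mathbf j(X)\|\le e^{K_0}\|\mathbf j(0)\|=e^{K_0}\gamma(g)$.
\end{proof}

\end{document}
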